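# Learning Well-Conditioned Rational Stochastic Tree Languages in Total Variation Takes Exponentially Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many examples are needed to learn a rational stochastic tree language of rank $n$ within total variation distance $\epsilon$. We assume that some $n\times n$ block of its Hankel matrix has least singular value at least $\sigma$. This quantity governs parameter estimation in the algorithm of Denis and Habrard, and on strings the assumption makes polynomially many examples sufficient. We give two results for trees. First, over a fixed alphabet with arities at most 2, every learner needs $\Omega(2^n\epsilon^{-2}\log(1/\sigma))$ examples, provided that $n$ is large, $\epsilon$ is bounded away from 1 and $\sigma\le(\epsilon/n)^8$. This holds even if the target is known up to one real number. Second, in the same range, a learner with unlimited computing power matches this bound up to a factor $O(n^4)$. The second result rests on a tail bound for the size of trees which depends only on $n$, $\sigma$ and the maximal arity, and which allows negative weights.

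## 1 Introduction

A basic task of probabilistic grammatical inference is to estimate a distribution over trees from independent examples. Denis and Habrard [1] studied it for *rational stochastic tree languages*, the distributions computed by tree automata with real weights. Their algorithm finds a canonical representation of the target in the limit. From $k$ examples, it estimates the parameters at rate $O(k^\gamma)$ for any $\gamma\in\,]-1/2,0[$. The constant in this rate is controlled by the least singular value $\sigma$ of a matrix $(P(c_i[t_j]))$ indexed by contexts and trees [1, Lemma 8]. We ask whether this result can be strengthened to a polynomial sample bound for the distribution itself.

The case of strings suggests that it can. There, the corresponding algorithm yields good estimates of the target distribution [2], and spectral methods have guarantees in total variation that are polynomial in $1/\sigma$ and in the length of the strings [3]. Spectral methods have been extended to trees [4,5], and the guarantees of [5] concern trees of a given size. Generalization bounds for weighted automata can be made logarithmic in the length [6], and a logarithmic dependence is known to be necessary for some recurrent classifiers [7]. To our knowledge, these works do not determine the cost of learning a whole distribution over trees in terms of its rank $n$ and of $\sigma$.

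Our first result is that this cost is exponential. We fix an alphabet of nine symbols and a number $\epsilon_0<1$. For large $n$, $\epsilon\le\epsilon_0$ and $\sigma\le(\epsilon/n)^8$, every learner needs
$$\Omega\big(2^n\epsilon^{-2}\log(1/\sigma)\big)$$
examples to reach total variation distance $\epsilon$. For instance, $\Omega(2^n)$ examples are needed to reach distance $0.99$ with $1/\sigma$ polynomial in $n$. On the same targets, the algorithm of [1] finds the canonical basis, and estimates every parameter to inverse polynomial accuracy, from polynomially many examples. The bound counts examples, and the trees involved are very large.

The construction uses two known ingredients: automata which compute cosines [2], and chains of nearly critical branching processes [8,9]. We combine them with a *mask*, a rational language which hides the unknown frequency except on a rare set of trees. The mask lets each level of the chain use a single dimension, and this gives the base 2.

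Our second result is that $O(n^42^n\epsilon^{-2}\log(1/\sigma))$ examples suffice in the same setting, if running time is ignored. So the base 2 is exact. The main step is a uniform tail bound for the size of trees. For nonnegative weights, Brázdil *et al.* [9] proved tail bounds and Stewart *et al.* [10] proved related perturbation bounds. Both use the strongly connected components of the system and its smallest nonzero coefficient. These tools do not apply to signed weights, and we replace them by a comparison of two norms.

Section 2 fixes the notation. The lower bound is proved in Section 3 and the upper bounds in Section 4. Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Well-Conditioned Rational Stochastic Tree Languages

Let $\mathcal F$ be a finite ranked alphabet and let $T(\mathcal F)$ be the set of trees over it. We write $|t|$ for the number of nodes of $t$. Leaves have height 0. A *context* $c$ is a tree with one leaf replaced by a hole $\square$, and $c[t]$ is obtained by filling the hole with $t$.

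A *linear representation* of $P:T(\mathcal F)\to\mathbb R$ consists of a finite dimensional real vector space $V$, a multilinear map $\mu(f):V^{arity(f)}\to V$ for each symbol $f$, and a linear form $\lambda$ such that $P(t)=\lambda(\bar t)$. Here $\bar t\in V$ is defined by
$$\overline{f(t_1,\dots,t_j)}=\mu(f)(\bar t_1,\dots,\bar t_j).$$
The *rank* of $P$ is the least possible dimension of $V$. A *rational stochastic tree language* is a probability distribution of finite rank.

**Definition 1.** *For $\sigma>0$, let $\mathcal S(\mathcal F,n,\sigma)$ be the class of rational stochastic tree languages $P$ of rank $n$ for which there are contexts $c_1,\dots,c_n$ and trees $t_1,\dots,t_n$ such that the matrix $M=(P(c_i[t_j]))_{i,j}$ has least singular value at least $\sigma$.*

The rows of $M$ have sum at most 1, so $\sigma\le1$. Fix a representation of dimension $n$. Each context $c$ defines a linear form $\lambda_c$ with $\lambda_c(\bar t)=P(c[t])$. The vectors $\bar t_j$ form a basis of $V$, in which $v$ has coordinates $M^{-1}(\lambda_{c_i}(v))_i$. In particular,
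$$P(c[t])=\sum_{i,j}P(c[t_j])\,M^{-1}[j,i]\,P(c_i[t]).\tag{1}$$

### 2.2 Sample Complexity

Let $d_{TV}(P,Q)=\frac12\sum_t|P(t)-Q(t)|=1-\sum_t\min(P(t),Q(t))$. A *learner* is any map, possibly randomized, from samples to distributions over $T(\mathcal F)$. Its output need not be rational.

**Definition 2.** *The number $k^*(\mathcal F,n,\sigma,\epsilon)$ is the least $k$ for which some learner, given $k$ independent examples from any $P\in\mathcal S(\mathcal F,n,\sigma)$, outputs $\hat P$ such that $d_{TV}(P,\hat P)\le\epsilon$ with probability at least $2/3$.*

We use the Kullback–Leibler divergence, which satisfies $KL(P\|Q)\le\sum(P-Q)^2/Q$, and the affinity
$$\mathrm{Aff}(P,Q)=\sum\sqrt{PQ}=1-\tfrac12\sum(\sqrt P-\sqrt Q)^2\ \ge\ \sum\min(P,Q).$$

We also use Fano's inequality in the following form. Consider $L$ distributions with pairwise divergences at most $I$, such that any output is correct for at most $r$ of them. If a learner using $k$ examples is correct with probability at least $1/2$ on each of them, then
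$$kI\ge\tfrac12\ln(L/r)-\ln2.\tag{2}$$
Indeed, draw the target uniformly. Its mutual information with the output is at most $kI$. Under the product of the two marginals, success has probability at most $r/L$. The data processing inequality, applied to the indicator of success, gives (2).

## 3 A Hard Family of Rational Stochastic Tree Languages

Let $\mathcal F^*$ consist of the constants $a,b,a',b'$, the unary symbols $g,h_0,h_1$ and the binary symbols $f,f'$. Throughout this section, $n$ exceeds a sufficiently large absolute constant. We fix an integer $R\ge n$ and real numbers $\rho\in[1/R,1]$ and $\Lambda\in[8000,R]$. We set
$$m=n-6,\qquad W=R^{2^m},\qquad L=W^{1/32},\qquad \delta=R^{-3},\qquad x=\frac{\Lambda}{R^2W}.$$
The family is indexed by $\Theta=\{\pi/3+j/L\mid 0\le j<L\}\subset[\pi/3,2\pi/3]$.

### 3.1 Masking the Parameter

A *block* is a tree over $\{a,b,f\}$. Let $N(t)$ be its number of leaves and $X(t)$ its number of leaves labelled $a$. Let $\Pi$ be the law of the critical branching process which chooses $f,a,b$ with probabilities $1/2,1/4,1/4$. It is a probability distribution on blocks, and
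$$\Pi(N=j)=\binom{2j}{j}\frac{4^{-j}}{2j-1}\ge\frac1{4j^2}.$$
Given $N$, the variable $X$ is binomial with parameters $N$ and $1/2$.

Let $N_0=4L^3+1$ and $\omega=2\pi L^3/N_0\in[\pi/3,\pi/2]$. Let $E$ be the set of blocks such that $N_0$ divides $N$. We define distributions on blocks by
$$B=\frac{1-\cos\omega N}{Z}\,\Pi,\qquad A_\theta=\frac{2+\cos\theta X}{Z_\theta}\,\Pi,$$
where $Z\in\,]0,2]$ and $Z_\theta\in[1,3]$ are normalizing constants. The distribution $B$ is the mask, and it vanishes on $E$. Since $L^3$ and $N_0$ are coprime, outside $E$ we have $1-\cos\omega N\ge1-\cos(2\pi/N_0)\ge8/N_0^2$. Hence $B\ge4\Pi/N_0^2$ there.

Finally, let
$$\alpha=\frac{x}{\Pi(E)},\qquad s_\theta=1-\rho+\rho\,\frac{2+\cos\theta X}{Z_\theta}\in[1/3,3],\qquad Q_\theta=(1-\alpha)B+\alpha s_\theta\Pi .$$
We have $\alpha\le4N_0^2x$, $x\le L^{-32}$ and $N_0\le5L^3$. Therefore
$$\alpha^2N_0^2\le16N_0^6x^2\le x.\tag{3}$$
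In particular $\alpha\le1/2$, and $Q_\theta$ is a distribution.

**Lemma 1.** *Let $\theta\ne\theta'$ belong to $\Theta$.*

1. $KL(Q_\theta\|Q_{\theta'})\le32\rho^2x$.
2. *We have $Q_\theta(E)\ge x/3$. Given $E$, the mean of $\cos\theta X$ is at least $0.054\rho$ under $Q_\theta$ and at most $0.009\rho$ under $Q_{\theta'}$.*
3. $\mathrm{Aff}(Q_\theta,Q_{\theta'})\le1-\rho^2x/1000$.

*Proof.* We have $|Q_\theta-Q_{\theta'}|\le3\rho\alpha\Pi$. Moreover, $Q_{\theta'}\ge\alpha\Pi/3$ on $E$ and $Q_{\theta'}\ge2\Pi/N_0^2$ outside $E$. So the divergence is at most $27\rho^2x+\frac92\rho^2\alpha^2N_0^2$, and (3) gives the first item.

Write $\langle\cdot\rangle$ for the mean under $\Pi$ given $E$. If $\phi$ is at distance at least $1/L$ from $2\pi\mathbb Z$, the binomial law of $X$ gives
$$|\langle\cos\phi X\rangle|\le|\cos(\phi/2)|^{N_0}\le e^{-N_0/(8L^2)}\le e^{-L/2}\le\rho/1000.$$
This applies to $\phi=\theta$, $2\theta$ and $\theta\pm\theta'$. Expanding the products of cosines, we obtain
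$$\langle s_\theta\cos\theta X\rangle\ge\rho/6-0.003\rho\ge0.163\rho,\qquad|\langle s_{\theta'}\cos\theta X\rangle|\le0.003\rho.\tag{4}$$
On $E$ we have $Q_\theta=\alpha s_\theta\Pi$, and $\langle s_\theta\rangle\in[1/3,3]$. The same holds for $\theta'$, and the second item follows.

By (4) and the Cauchy–Schwarz inequality, $\langle(s_\theta-s_{\theta'})^2\rangle\ge(0.16\rho)^2$. As $(\sqrt{s_\theta}+\sqrt{s_{\theta'}})^2\le12$,
$$1-\mathrm{Aff}(Q_\theta,Q_{\theta'})\ge\frac x2\big\langle(\sqrt{s_\theta}-\sqrt{s_{\theta'}})^2\big\rangle\ge\frac x{24}(0.16\rho)^2\ge\frac{\rho^2x}{1000}.\qquad\square$$

### 3.2 Building the Family

We now arrange for a typical example to contain about $\Lambda/x$ independent blocks. We use states $q_0,\dots,q_{m+1}$. The state $q_0$ produces a block drawn from $Q_\theta$. For $1\le i\le m$, the rules are
$$q_i\xrightarrow{\beta_i}f(q_i,q_i),\qquad q_i\xrightarrow{1/4}g(q_{i-1}),\qquad q_i\xrightarrow{3/4-\beta_i}h_{i\bmod2}(q_{\lfloor i/2\rfloor}),$$
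except that the third rule of $q_1$ produces $a'$. The third rules ensure that every state produces some small tree with non-negligible probability. The rules of the last state are
$$q_{m+1}\xrightarrow{1-\delta}f'(q_m,q_{m+1}),\qquad q_{m+1}\xrightarrow{\delta}b'.$$

To define $\beta_i$, let $u_i=W^{1-2^{-i}}$ for $0\le i\le m$. Then
$$u_0=1,\qquad u_m=W/R,\qquad u_i\ge Ru_{i-1},\qquad u_i^2=Wu_{i-1}.$$
Put $u'_i=u_{\lfloor i/2\rfloor}$ for $i\ge2$ and $u'_1=0$. We choose $\beta_i\in\,]1/4,1/2[$ such that
$$(1-2\beta_i)u_i=u_{i-1}/4+(3/4-\beta_i)u'_i.\tag{5}$$
Such a value exists, since the left side is the larger one at $1/4$ and the smaller one at $1/2$. It does not depend on $\theta$.

The mean matrix of the process on $q_1,\dots,q_{m+1}$ is triangular, with diagonal entries less than 1. Hence the process terminates almost surely, and the number $Y_i$ of calls to $q_0$ made from $q_i$ has finite moments.

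Let $P_{\theta,i}$ be the law of the tree produced from $q_i$. By induction on trees, no tree can be produced from two different states. The blocks produced by the calls to $q_0$ can be read off the tree, as its maximal subtrees over $\{a,b,f\}$. We define
$$P_\theta=\delta B+\delta A_\theta+\delta\sum_{i=1}^mP_{\theta,i}+\big(1-(m+2)\delta\big)P_{\theta,m+1}.$$

**Lemma 2.** *We have $\mathbb EY_i\le\Lambda/x$ for all $i$, and $\mathbb E(1-x/1000)^{Y_{m+1}}\le2000/\Lambda$.*

*Proof.* Conditioning on the first rule and using (5), we get $\mathbb EY_i=u_i$ for $i\le m$. Moreover, $\mathbb EY_{m+1}\le u_m/\delta=\Lambda/x$.

Let $v_i=\mathbb EY_i^2$, so that $v_0=1$, and define $v_i'$ in the same way as $u_i'$. Then
$$(1-2\beta_i)v_i=2\beta_iu_i^2+v_{i-1}/4+(3/4-\beta_i)v'_i.$$
By (5), $1-2\beta_i\ge u_{i-1}/(4u_i)$, so $u_i^2/(1-2\beta_i)\le4Wu_i$. Using (5) again, induction gives $v_i\le(1+4iW)u_i$. Thus $v_m\le5mWu_m$.

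Let $x'=x/1000$. Since $5mWx'\le1$,
$$\varphi:=1-\mathbb E(1-x')^{Y_m}\ge x'u_m-x'^2v_m/2\ge x'u_m/2=\Lambda\delta/2000.$$
The rules of $q_{m+1}$ start $j$ independent copies of $q_m$ with probability $\delta(1-\delta)^j$. Hence
$$\mathbb E(1-x')^{Y_{m+1}}=\frac{\delta}{1-(1-\delta)(1-\varphi)}\le\frac\delta\varphi\le\frac{2000}\Lambda.\qquad\square$$

**Lemma 3.** *Each $P_\theta$ has rank $n$, and admits a matrix $M$ as in Definition 1 whose least singular value exceeds $R^{-8}$.*

*Proof.* Extend $\Pi$ by zero outside blocks, and map a tree to the value of
$$\big(\Pi,\ \Pi e^{\mathrm i\omega N},\ \Pi e^{\mathrm i\theta X},\ P_{\theta,1},\dots,P_{\theta,m+1}\big)\in\mathbb R\times\mathbb C^2\times\mathbb R^{m+1}.$$
Each of the first three coordinates satisfies $r(f(t,t'))=r(t)r(t')/2$. The series $B$, $A_\theta$ and $Q_\theta$ are real linear functions of them. The rules express the other coordinates multilinearly in the coordinates of the children. This is a linear representation of real dimension $m+6=n$.

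We choose the following $n$ trees:

- the five blocks $a$, $f(a,a)$, $b$, $f(b,b)$, $f(b,f(b,b))$;
- the trees $\tau_1=a'$ and $\tau_i=h_{i\bmod2}(\tau_{\lfloor i/2\rfloor})$ for $2\le i\le m$;
- the leaf $b'$.

With $b'$ we associate the context $f'(\tau_m,\square)$. With every other tree $t$ of the list we associate $f(\square,t)$. Since the states produce disjoint sets of trees, $M$ is the direct sum of a $5\times5$ matrix $M_0$ and a diagonal matrix.

The tree $\tau_i$ is produced by $1+\lfloor\log_2i\rfloor$ rules of probability at least $1/4$. So $w_i:=P_{\theta,i}(\tau_i)\ge1/(4m^2)$. The diagonal entries are $\delta\beta_iw_i^2$ and $(1-(m+2)\delta)(1-\delta)w_m\delta$. All of them are at least $\delta/(64m^4)>R^{-8}$.

On blocks, $P_\theta=\delta\Pi\sum_\chi\gamma_\chi\chi$, where $\chi$ ranges over the five functions $1$, $e^{\pm\mathrm i\omega N}$, $e^{\pm\mathrm i\theta X}$, and $|\gamma_\chi|\ge1/6$. These functions satisfy $\chi(f(t,t'))=\chi(t)\chi(t')$. Therefore
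$$M_0=\tfrac\delta2\,C^{\mathsf T}\mathrm{diag}(\gamma_\chi)\,C,\qquad C=(\Pi(t)\chi(t))_{\chi,t},$$
where $t$ ranges over the five chosen blocks.

We check that $C$ is invertible. Suppose that $(y_1,y_2,z_1,z_2,z_3)$ lies in the kernel of $(\chi(t))_{\chi,t}$. The polynomial $(y_1+z_1)+(y_2+z_2)w+z_3w^2$ vanishes at $1$ and $e^{\pm\mathrm i\omega}$, so it is zero. The last two rows then give $y_1+y_2(w+1)=0$ for $w=e^{\pm\mathrm i\theta}$. So the vector is zero.

This argument applies to all $(\omega,\theta)\in[\pi/3,2\pi/3]^2$. By compactness, $\|C^{-1}\|$ is bounded by an absolute constant. The least singular value of $M_0$ is thus $\Omega(\delta)$, which exceeds $R^{-8}$. Finally, $M$ is invertible, so the rank is exactly $n$. $\square$

### 3.3 Bounding the Number of Examples

The next lemma shows that the languages $P_\theta$ are far apart, although one example carries little information about $\theta$.

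**Lemma 4.** *Let $\theta\ne\theta'$ belong to $\Theta$.*

1. $KL(P_\theta\|P_{\theta'})\le33\Lambda\rho^2$.
2. $d_{TV}(P_\theta,P_{\theta'})>\rho/125$.
3. *If $\rho=1$, then $\sum\min(P_\theta,P_{\theta'})\le2001/\Lambda$.*

*Proof.* Under $P_{\theta,i}$, the part of the tree above the blocks has a law which does not depend on $\theta$. Given that part, the $Y_i$ blocks are independent with law $Q_\theta$. Lemmas 1 and 2 give
$$KL(P_{\theta,i}\|P_{\theta',i})=\mathbb EY_i\cdot KL(Q_\theta\|Q_{\theta'})\le32\Lambda\rho^2.$$
Also, $\delta\,KL(A_\theta\|A_{\theta'})\le\delta\ln9\le\rho^2$. The first item follows by convexity.

Consider the event that the tree is produced from $q_{m+1}$ and that one of its $Y_{m+1}$ blocks lies in $E$. By Lemmas 1 and 2, its probability under $P_\theta$ is at least $(1-(m+2)\delta)(1-2000/\Lambda)\ge1/2$. On this event, let $\psi$ be the value of $\cos\theta X$ on the leftmost such block. Let $\psi=0$ otherwise. Given the event, that block has law $Q_\theta(\cdot\mid E)$ under $P_\theta$ and law $Q_{\theta'}(\cdot\mid E)$ under $P_{\theta'}$. So the mean of $\psi$ is at least $0.027\rho$ under $P_\theta$ and at most $0.009\rho$ under $P_{\theta'}$. As $|\psi|\le1$, the distance is at least $0.009\rho>\rho/125$.

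Affinity is multiplicative on product distributions. For $\rho=1$, Lemmas 1 and 2 give
$$\mathrm{Aff}(P_\theta,P_{\theta'})\le(m+2)\delta+\mathbb E(1-x/1000)^{Y_{m+1}}\le2001/\Lambda.\qquad\square$$

**Theorem 1.** *For every $\epsilon_0\in\,]0,1[$ there are $c_0>0$ and $n_0$ such that, for all $n\ge n_0$, $0<\epsilon\le\epsilon_0$ and $0<\sigma\le(\epsilon/n)^8$,*
$$k^*(\mathcal F^*,n,\sigma,\epsilon)\ \ge\ c_0\,\frac{2^n\log(1/\sigma)}{\epsilon^2}.$$
*The bound also holds for learners which succeed with probability only $1/2$.*

*Proof.* Let $r=\lceil2/(1-\epsilon_0)\rceil$ and $\Lambda=2001r^2$, and take $n_0\ge\Lambda$ large enough. Let
$$R=\lfloor\sigma^{-1/8}\rfloor\ge\max(n,1/\epsilon),\qquad\rho=\min(1,250\epsilon).$$
By Lemma 3, all the $P_\theta$ belong to $\mathcal S(\mathcal F^*,n,\sigma)$.

We claim that no distribution $\hat P$ is within distance $\epsilon$ of $r$ of them. If $\rho<1$, their pairwise distances exceed $2\epsilon$ and the claim is clear. If $\rho=1$, suppose that $\hat P$ is within $\epsilon$ of $P_{\theta_1},\dots,P_{\theta_r}$. Nonnegative numbers satisfy $\max_iz_i\ge\sum_iz_i-\sum_{i<j}\min(z_i,z_j)$. Hence
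$$1\ge\sum_t\max_i\min(\hat P(t),P_{\theta_i}(t))\ge r(1-\epsilon_0)-\binom r2\frac{2001}\Lambda>\frac32,$$
a contradiction.

Now (2) and Lemma 4 give $33\Lambda\rho^2k\ge\frac12\ln(L/r)-\ln2$. It remains to note that $\rho\le250\epsilon$ and $\ln L=2^{n-11}\ln R\ge2^{n-15}\ln(1/\sigma)$. $\square$

*Remark 1.* The parameters of these targets are easy to estimate. Order trees by height, and put the trees of Lemma 3 first within each height. These trees are closed under taking subtrees, and they form the canonical basis of [1] for this order. Indeed, a tree produced from $q_i$, $1\le i\le m$, has height at least that of $\tau_i$, and its vector is proportional to $\bar\tau_i$. The same holds for $q_{m+1}$ and $b'$. The only other blocks of height below 2 are $f(a,b)$ and $f(b,a)$, on which each $\chi$ equals $\chi(f(b,b))+\chi(a)-\chi(b)$.

The algorithm of [1] tests linear dependence on empirical probabilities, with a tolerance $\xi$ in every context. Take $\xi=k^{-1/4}$. With probability $2/3$, all empirical probabilities are accurate to $\Delta=O(k^{-1/2})$. Once $k$ exceeds a constant times $(n/\sigma)^4$, we have $(1+n/\sigma)\Delta\le\xi\le\sigma/(4n)$. The empirical version of $M$ then has least singular value at least $3\sigma/4$, so every test on a new basis tree fails. Every true dependence passes, since its coefficients have $\ell_1$ norm at most $n/\sigma$. Any other solution is within $3\sqrt n\,\xi/\sigma$ of the true one. So the algorithm finds the basis, and estimates all parameters within $3\sqrt n\,k^{-1/4}/\sigma$.

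*Remark 2.* Theorem 1 remains true, with other constants, for targets of finite expected size. Build the family for the accuracy $\min(2\epsilon,(1+\epsilon_0)/2)$, and replace each $P_\theta(t)$ by the distribution proportional to $z^{|t|}P_\theta(t)$, with $z<1$. As $z\to1$, these finitely many distributions converge in total variation and their matrices $M$ converge. For $z$ close to 1, a learner for the new family therefore succeeds on the old one, at that accuracy, with probability at least $1/2$.

## 4 Inference of Well-Conditioned Languages from Finite Samples

We now show that the size of the trees in Section 3 is close to the largest possible, and deduce an upper bound on $k^*$. The notation introduced in Section 3 is no longer in force. We fix an alphabet $\mathcal F$ with arities at most $p$, where $p\ge2$, a language $P\in\mathcal S(\mathcal F,n,\sigma)$, and a representation $(V,\mu,\lambda)$ of dimension $n$. We set
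$$\kappa=\frac{\sigma}{2\sqrt n},\qquad h=\Big\lfloor\frac{n^2}{\sigma^2}\Big\rfloor,\qquad\Gamma=\frac{2^{11}p^3n^5}{\sigma^3}.$$

### 4.1 Ordering the Representation Space

Let $K$ be the closed convex cone generated by the vectors $\bar t$, and write $v\le w$ when $w-v\in K$. The forms $\lambda_{c_i}$ are nonnegative on $K$ and separate points, so this is a partial order. The form $\lambda$ is nonnegative on $K$, and each $\mu(f)$ maps tuples of elements of $K$ into $K$. A linear map is *positive* if it maps $K$ into $K$.

Since $\sum_tP(c_i[t])\le1$ for each $i$, the series $y_z=\sum_tz^{|t|}\bar t$ converges absolutely for $z\in[0,1]$. Let
$$y=y_1,\qquad F(v)=\sum_{f\in\mathcal F}\mu(f)(v,\dots,v).$$
Then $y_z=zF(y_z)$ and $\lambda(y)=1$. The vector $y$ is interior to $K$, because $y\ge\sum_j\bar t_j$.

**Lemma 5.** *The $h$-th iterate of $F$ satisfies $F^h(0)\ge\kappa y$.*

*Proof.* Column $j$ of $M$ has Euclidean norm at least $\sigma$. So some tree $t^*=c_i[t_j]$ has $P(t^*)\ge\sigma/\sqrt n$. For any context $c$, the vector $(P(c[t_l]))_l$ has norm at most 1. Hence (1) gives $P(t^*)\le\sigma^{-1}\sum_lP(c_l[t])$ for every subtree $t$ of $t^*$.

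Summing over the distinct subtrees of $t^*$, we see that there are at most $n/(\sigma P(t^*))\le n^2/\sigma^2$ of them. Thus every $t_j$ has height less than $h$, and
$$F^h(0)=\sum_{height(t)<h}\bar t\ \ge\ \sum_j\bar t_j.$$
The coordinates $M^{-1}(\lambda_{c_i}(y))_i$ of $y$ are at most $\sqrt n/\sigma$, so $y\le(\sqrt n/\sigma)\sum_j\bar t_j$. $\square$

Let $J=F'(y)$ and $H=F''(y)$ be the first two derivatives of $F$ at $y$. Let $G(v)=y-F(y-v)$. The map $G$ is increasing and sends the order interval $[0,y]$ into itself. By Lemma 5,
$$G^h(v)\le G^h(y)=y-F^h(0)\le(1-\kappa)y\qquad(v\in[0,y]).\tag{6}$$

On arguments in $K$, the derivatives $F'(w)$ and $F''(w)$ increase with $w\in K$. For $v\in[0,y]$ and $\tau\in[0,1]$, we have $(1-\tau)y\le y-\tau v\le y$. So $F'(y-\tau v)$ lies between $(1-\tau)^{p-1}J$ and $J$, and $F''(y-\tau v)$ lies between $(1-\tau)^{p-2}H$ and $H$. Taylor's formulas
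$$G(v)=\int_0^1F'(y-\tau v)v\,d\tau=Jv-\int_0^1(1-\tau)F''(y-\tau v)(v,v)\,d\tau$$
then give, for $v\in[0,y]$ and real $A\ge1$,
$$Jv\le pG(v),\qquad G(v)\le AG(v/A),\qquad\tfrac1pH(v,v)\le Jv-G(v)\le\tfrac12H(v,v).\tag{7}$$
Euler's identity, applied to each homogeneous part of $F$, gives $Jy\le py$ and $H(v,y)\le(p-1)Jv$ for $v\in K$.

Now fix $\zeta\in\,]0,1[$, and let
$$z=1-\zeta,\qquad u=y-y_z,\qquad\eta=\lambda(u)=\sum_tP(t)(1-z^{|t|}).$$
Our goal is to bound $\eta$. We have $\zeta y\le u\le y$, so $u$ is interior to $K$ and $0<\eta\le1$. Since $u-G(u)=\zeta F(y_z)$,
$$u-\zeta y\le G(u)\le u.\tag{8}$$

Each interior point $v$ of $K$ defines a norm $\|w\|_v=\min\{r\ge0\mid-rv\le w\le rv\}$. If $T$ is positive and $Tv\le rv'$, then $\|Tw\|_{v'}\le r\|w\|_v$. If a form $\ell$ is nonnegative on $K$, then $|\ell(w)|\le\ell(v)\|w\|_v$. The last inequality of the next lemma is of the two-norm kind used for transfer operators [11].

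**Lemma 6.** *The spectral radius of $J$ is at most 1. For every $w\in V$,*
$$\|Jw\|_y\le p\|w\|_y,\qquad\|Jw\|_u\le\|w\|_u+p^2\|w\|_y.$$

*Proof.* The first inequality follows from $Jy\le py$. Let $\bar J=\int_0^1F'(y-\tau u)\,d\tau$. This map is positive, and $\bar Ju=G(u)\le u$. The map
$$J-\bar J=\int_0^1(1-\tau)F''(y-\tau u)(u,\cdot)\,d\tau$$
is positive too. By (7) and (8), $(J-\bar J)y\le\frac12H(u,y)\le\frac{p-1}2Ju\le p^2u$. This proves the second inequality.

Finally, $F'(y_z)u\le\bar Ju\le u$, so $F'(y_z)$ has spectral radius at most 1. This holds for every $z<1$, and we let $z$ tend to 1. $\square$

### 4.2 Bounding the Size of the Trees

By John's theorem [12], there are Euclidean norms $|\cdot|_y$ and $|\cdot|_u$ such that $|w|_v\le\|w\|_v\le\sqrt n\,|w|_v$ for $v\in\{y,u\}$. Choose a basis $e_1,\dots,e_n$ which is orthogonal for both. We call the $n$ numbers $|e_j|_y/|e_j|_u$ the *scales*. The next lemma says that a long interval without scales forces $\zeta$ to be large.

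**Lemma 7.** *Let $0<b\le\eta$. If no scale lies in $]b^2/\Gamma,b[$, then $\zeta>\frac\eta2(b/\Gamma)^n$.*

*Proof.* Suppose that $\zeta\le\frac\eta2(b/\Gamma)^n$. Let $a=b^2/\Gamma$ and $s=\kappa b/(64ph\sqrt n)$. The definitions of $\kappa$, $h$ and $\Gamma$ give
$$s\le\frac\eta2,\qquad\frac ab=\frac b\Gamma\le\frac{s}{16p^2n^2}.\tag{9}$$

*Step 1: an almost invariant form.* By Lemma 6, the form
$$\ell=\lambda\circ((1+s)I-J)^{-1}=\sum_{j\ge0}(1+s)^{-j-1}\lambda\circ J^j$$
is well defined and nonnegative on $K$. It satisfies $\ell\circ J=(1+s)\ell-\lambda$.

For the norm $|\cdot|_y$, the singular values of $(1+s)I-J$ are at most $(p+2)\sqrt n\le2p\sqrt n$. Their product is the modulus of the determinant, which is at least $s^n$. So the inverse has norm at most $(2p\sqrt n)^{n-1}/s^n$. With (9), we get
$$\ell(y)\le(2p\sqrt n/s)^n\le(\Gamma/b)^n,$$
and hence $\zeta\ell(y)\le\eta/2$.

By (7) and (8), $Ju\ge u-\zeta y+H(u,u)/p$. Applying $\ell$ gives $s\ell(u)\ge\eta/2+\ell(H(u,u))/p$. Consequently,
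$$\eta\le2s\ell(u),\qquad\ell(H(u,u))\le ps\ell(u),\qquad\ell(u)\ge1.\tag{10}$$

*Step 2: the form is small on the small scales.* Let $U$ be spanned by the $e_j$ of scale at most $a$, and $U'$ by those of scale at least $b$. By hypothesis, $V=U\oplus U'$. Let $\pi$ and $\pi'$ be the corresponding projections. Orthogonality gives
$$\|\pi w\|_u\le\sqrt n\|w\|_u,\qquad\|\pi'w\|_u\le\frac{\sqrt n}b\|w\|_y\qquad(w\in V),$$
and $\|w\|_y\le\sqrt n\,a\|w\|_u$ for $w\in U$.

Let $\nu=\max\{\ell(w)\mid w\in U,\ \|w\|_u\le1\}$, so that $0\le\nu\le\ell(u)$. Let $w$ attain the maximum. Then $\lambda(w)\le\|w\|_y\le\sqrt n\,a$. Lemma 6 gives $\|\pi'Jw\|_u\le pna/b$ and, since $b\le1$,
$$\|\pi Jw\|_u\le\|Jw\|_u+\|\pi'Jw\|_u\le1+2p^2na/b.$$
Using $\ell(u)\ge1$, we obtain
$$(1+s)\nu=\ell(\pi Jw)+\ell(\pi'Jw)+\lambda(w)\le\nu+4p^2n\frac ab\,\ell(u).$$
By (9), $\nu\le\ell(u)/(4n)$. Splitting an arbitrary $w\in V$ as $\pi w+\pi'w$, we conclude that
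$$\ell(w)\le\ell(u)\Big(\frac14\|w\|_u+\frac{\sqrt n}b\|w\|_y\Big).\tag{11}$$

*Step 3: a vector which violates (11).* Suppose that $v\in[0,y]$ and $v\le Au$, with $A\ge1$. By (7) and (8), $G(v)\le AG(v/A)\le AG(u)\le Au$. By (7) and (10),
$$\ell(G(v))\ge\ell(v)-\lambda(v)-\tfrac12\ell(H(v,v))\ge\ell(v)-2pA^2s\,\ell(u).\tag{12}$$

Define $A_j=(1-\kappa)^{-j}$, $v_0=u$ and $v_{j+1}=G^h(v_j)/(1-\kappa)$. By (6) and induction, $v_j\in[0,y]$ and $v_j\le A_ju$. Applying (12) $h$ times gives
$$\ell(v_{j+1}/A_{j+1})\ge\ell(v_j/A_j)-2phA_js\,\ell(u).$$
Since $\sum_{i<j}A_i\le A_j/\kappa$, we obtain
$$\ell(v_j/A_j)\ge(1-2phsA_j/\kappa)\,\ell(u).$$

As $\kappa\le1/2$, some $A_j$ lies in $[4\sqrt n/b,\,8\sqrt n/b]$. For $w=v_j/A_j$, the choice of $s$ gives $\ell(w)\ge\frac34\ell(u)$. But $\|w\|_u\le1$ and $\|w\|_y\le1/A_j$, so (11) gives $\ell(w)\le\frac12\ell(u)$. This is a contradiction. $\square$

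**Theorem 2.** *Suppose that all arities are at most $p$, with $p\ge2$. For every $P\in\mathcal S(\mathcal F,n,\sigma)$ and every integer $N\ge2$,*
$$P(|t|\ge N)\ \le\ \frac{2^{12}p^3n^5}{\sigma^3}\;N^{-1/(n2^n+1)}.$$

*Proof.* Let $b_i=\Gamma(\eta/\Gamma)^{2^i}$, so that $b_0=\eta$ and $b_{i+1}=b_i^2/\Gamma<b_i$. The $n+1$ intervals $]b_{i+1},b_i[$, $0\le i\le n$, are disjoint, so one of them contains no scale. Lemma 7 gives
$$\zeta>\frac\eta2\Big(\frac\eta\Gamma\Big)^{n2^n}\ge\Big(\frac\eta\Gamma\Big)^{n2^n+1}.$$
Take $\zeta=1/N$. Then $\eta\ge(1-z^N)P(|t|\ge N)\ge\frac12P(|t|\ge N)$, and the result follows. $\square$

### 4.3 Learning the Distribution

A representation of dimension $n$ has $D=n+\sum_{f\in\mathcal F}n^{arity(f)+1}$ parameters. We combine Theorem 2 with the minimum distance method of Yatracos [13,14].

**Theorem 3.** *Suppose that all arities are at most $p$, with $p\ge2$. For all $\sigma,\epsilon\in\,]0,1]$,*
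$$k^*(\mathcal F,n,\sigma,\epsilon)=O\Big(\frac{D\,n\,2^n}{\epsilon^2}\log\frac{pn}{\sigma\epsilon}\Big).$$
*If all arities are at most 1, that is, in the case of strings,*
$$k^*(\mathcal F,n,\sigma,\epsilon)=O\Big(\frac{D}{\epsilon^2}\log\frac{2n}{\sigma\epsilon}\Big).$$
*The implied constants are absolute.*

*Proof.* Let $N\ge2$ be such that $P(|t|>N)\le\epsilon/4$ for every $P$ in the class. Let $\mathcal A$ be the family of sets $\{t\mid|t|\le N,\ P'(t)>P''(t)\}$, where $P'$ and $P''$ range over the class. For each $t$ of size at most $N$, the difference $P'(t)-P''(t)$ is a polynomial of degree at most $N+1$ in $2D$ parameters.

By Warren's theorem, in the form given in [15], $j\ge l$ polynomials of degree at most $d$ in $l$ real variables take at most $(8edj/l)^l$ sign vectors. So $\mathcal A$ has VC-dimension $O(D\log N)$. By the uniform convergence bound [14], a sample $S$ of size $O(D\epsilon^{-2}\log N)$ satisfies
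$$\sup_{A\in\mathcal A}|P_S(A)-P(A)|\le\epsilon/4$$
with probability at least $2/3$, where $P_S$ is the empirical distribution.

The learner outputs any $\hat P$ in the class which satisfies this inequality in place of $P$. Taking $A=\{t\mid|t|\le N,\ P(t)>\hat P(t)\}$, we get
$$d_{TV}(P,\hat P)\le P(|t|>N)+P(A)-\hat P(A)\le3\epsilon/4.$$
Theorem 2 allows $\log N=O(n2^n\log(pn/(\sigma\epsilon)))$, which proves the first bound.

If all arities are at most 1, the map $c\mapsto c[t_j]$ is injective, so $\sum_cP(c[t_j])\le1$. A tree with $j$ nodes can be written as $c[t]$ in exactly $j$ ways. Summing (1) over $c$ and $t$ therefore gives
$$\sum_t|t|P(t)=\sum_{c,t}P(c[t])\le\sqrt n\cdot\sigma^{-1}\cdot\sqrt n.$$
By Markov's inequality, we can take $N=\lceil4n/(\sigma\epsilon)\rceil$. $\square$

For $\mathcal F^*$ we have $D=O(n^3)$. In the range of Theorem 1, we thus obtain
$$c_0\,\frac{2^n\log(1/\sigma)}{\epsilon^2}\ \le\ k^*(\mathcal F^*,n,\sigma,\epsilon)\ \le\ O\Big(n^4\,\frac{2^n\log(1/\sigma)}{\epsilon^2}\Big).$$

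## 5 Discussion, Future Work and Conclusion

The proof of Theorem 3 shows where strings and trees part. A string has a given suffix at most once, whereas a tree can contain a given subtree many times. For this reason, a well-conditioned Hankel block limits the expected length of strings to $n/\sigma$, but allows typical trees of doubly exponential size.

Such sizes are unavoidable in Theorem 1. By the same proof, $O(D\epsilon^{-2}\log N)$ examples suffice when all but $\epsilon/4$ of the mass lies on trees of size at most $N$. Our lower bound is therefore compatible with guarantees that are polynomial in the size of the trees. It shows that $n$ and $\sigma$ cannot replace that size in a polynomial bound.

Three questions remain. We do not know whether the factor $n^4$ between the two bounds can be removed. The learner of Theorem 3 is not claimed to be efficient. Finally, our mask uses negative weights, so we obtain no exponential bound for probabilistic tree automata with $n$ states.

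In conclusion, the parameter estimates of [1] cannot be turned into a guarantee in total variation that is polynomial in $n$, $1/\sigma$ and $1/\epsilon$, by any algorithm. Over the alphabet $\mathcal F^*$ and in the range of Theorem 1, the number of examples required is $2^n\epsilon^{-2}\log(1/\sigma)$, up to a factor $O(n^4)$.
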